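# The Effect of Argument Passing on the Complexity of Relational Bayesian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

A relational Bayesian network without combination functions can still drop, repeat and reorder the arguments that a relation hands to its parents. We ask what this freedom costs. We classify every finite set of rules that rotate the argument list, rewrite its front, or rewrite it at any position. Inference is PP-complete, PSPACE-complete or PEXP-complete, and it is decidable which case applies. Approximate inference is respectively complete for promise BPP, for PSPACE, or for the promise version of ALMOST-PSPACE. Any single nontrivial rewriting pattern, when allowed at every position, produces the hardest case on a domain of two elements. This refutes the claim that networks without combination functions are no harder than propositional networks at unbounded arity. We also find where that claim breaks down: on instances of size $n$, inference is in PP for arity $O(\log n/\log\log n)$, and unconditionally outside PP for arity $\omega(\log n/\log\log n)$.

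**Keywords:** Relational Bayesian networks; complexity theory; predicate functors; approximate inference.

## 1. Introduction

Relational Bayesian networks (RBNs) specify a Bayesian network for every finite domain by attaching a probability formula to each relation symbol (Jaeger, 1997). Their most visible feature is the combination function, which aggregates over the domain much as a quantifier does. Mauá and Cozman (2016) measured the cost of this feature. Their Theorem 1 states that inference without combination functions is #P-equivalent, whatever the arity of the relations. They then use maximization to reach polynomial space and exponential-time counting.

A less visible feature is that a formula chooses the arguments of its parents. Take relations $r_0,\dots,r_\ell$, where $r_i$ has arity $\ell+i$, and specify
$$F_{r_0}=1/2,\qquad F_{r_i}(\mathbf U,X,Y,\mathbf W)=r_{i-1}(\mathbf U,X,\mathbf W)\cdot r_{i-1}(\mathbf U,Y,\mathbf W),$$
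where $\mathbf U$ lists $\ell-i$ variables. The atom $r_\ell(0,1,\dots,0,1)$ is the conjunction of the $2^\ell$ independent atoms $r_0(y)$ with $y\in\{0,1\}^\ell$. Its probability is $2^{-2^\ell}$, which is too long to be the output of a #P-equivalent problem. So the theorem just quoted is false as stated.¹ Its proof converts an RBN into a plate model, but in a plate model each relation always carries the same list of variables, and here $r_{i-1}$ carries two.

In this paper we ask which ways of passing arguments make inference hard, and how hard. We describe argument passing by finitely many rewriting rules and prove a trichotomy. Either the rules reach only polynomially many argument lists, or they make the list behave as a stack, or they make it behave as a tape. Inference is then complete for PP, PSPACE or PEXP. We classify approximate inference as well, so the hardness is not an effect of tiny probabilities. Exchanging adjacent arguments already suffices for the tape case, as does deleting an argument or duplicating one. Adding maximization to such a language does not increase its complexity. Finally, we determine how fast arity may grow before inference leaves PP.

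The closest earlier results are the analyses of plates and of logically specified networks by Cozman and Mauá (2015, 2018). Their exponential hardness results, like that of Cozman and Polastro (2009), use quantifiers or aggregation. Jaeger (2015) proves lower bounds for quantifier-free *undirected* models, where every grounding of a formula contributes a factor. In our networks only the constants in the query matter. Treating operations on argument lists as primitives goes back to Quine (1971), and Jaakkola and Kuusisto (2020) classify satisfiability according to which such operations are available. We know of no classification of this kind for probabilistic inference.

Section 2 fixes notation for RBNs, and Section 3 introduces the complexity classes and a normal form. Section 4 contains the classification and the arity threshold. Section 5 lists open questions.

¹ Our remarks concern the conference text. We have not examined how the journal version (Mauá and Cozman, 2017) treats unbounded arity. The results on plate models themselves are unaffected.

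## 2. Relational Bayesian Networks

A *probability formula* is a rational number in $[0,1]$, an atom whose arguments are logical variables, a convex combination $F_1F_2+(1-F_1)F_3$ of probability formulas, or a combination expression. The only combination expression we mention is $\mathsf{max}\{F_1,\dots,F_k\mid\mathbf Y;\gamma\}$. It denotes the largest value of the $F_i$ over the tuples $\mathbf Y$ that satisfy the equality constraint $\gamma$, or zero if there are none.

An RBN is an acyclic directed graph of relation symbols. Each symbol $r$ has a *head* $r(X_1,\dots,X_{|r|})$ with distinct variables, written out in the input. It also has a formula $F_r$ that mentions only parents of $r$ and whose free variables are among those of the head. In particular, a root of any arity may have a constant formula, as in plate models. (Any other formula can be made to mention all its head variables, by multiplying it by a root whose formula is $1$.) We call an RBN *plain* if it has no combination expressions.

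For a finite domain $\mathcal D$, the RBN defines a Bayesian network on the ground atoms $r(a)$ with $a\in\mathcal D^{|r|}$. Given its parents, $r(a)$ is true with probability $F_r(a)$. Convex combinations express all Boolean connectives, and we write $r(\mathbf X):=\varphi$ when $F_r$ is a Boolean formula $\varphi$. We treat tuples as words.

An instance consists of an RBN, a domain given as a list, and a ground atom $q$, the *query*. Its size is denoted by $n$. We study two problems.

- *Inference:* given also a rational $\theta$, decide whether $\mathbb P(q=1)>\theta$.
- *Approximate inference:* decide whether $\mathbb P(q=1)\ge2/3$ or $\mathbb P(q=1)\le1/3$, given that one of these holds.

Only $q$ and its ancestors affect $\mathbb P(q=1)$. In a plain RBN, their arguments are all among those of $q$. The size and encoding of the domain are then immaterial.

## 3. Computational Complexity Theory

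A language is in PP (respectively, PEXP) if some probabilistic machine running in polynomial (respectively, exponential) time accepts exactly its members with probability greater than $1/2$. The class prBPP contains the promise problems solvable in probabilistic polynomial time with error at most $1/3$. All reductions are polynomial-time many-one reductions.

We also use polynomial-space machines with a uniformly random oracle. These machines halt on every oracle, and their queries count towards the space bound. They thus have exponentially many random bits, which they can read repeatedly. The languages they decide with error at most $1/3$ form the class ALMOST-PSPACE (Book et al., 1996). We write prALMOST-PSPACE for the promise problems they solve with this error. Majority voting over disjoint parts of the oracle reduces the error to any positive constant. To our knowledge, it is open whether ALMOST-PSPACE equals PSPACE.

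An *oracle formula* has the form
$$\Phi=Q_1y_1\cdots Q_\ell y_\ell\ \varphi\big(y_1,\dots,y_\ell,A(y_I)\big).$$
Here $\ell\ge1$, the $Q_i$ are Boolean quantifiers, $\varphi$ is a Boolean formula, and $y_I$ is the subtuple indexed by a set $I\subseteq\{1,\dots,\ell\}$. Let $p(\Phi)$ be the probability that $\Phi$ is true for a uniformly random function $A:\{0,1\}^I\to\{0,1\}$. The following lemma combines two standard constructions.

**Lemma 1** *(a) For each polynomial-space machine with a random oracle, one can compute from its input $x$, in polynomial time, an oracle formula $\Phi$ such that $p(\Phi)$ is the probability of accepting $x$. (b) Deciding whether $p(\Phi)>1/2$ is PEXP-hard.*

**Proof** (a) Pad the queries injectively to a common length, and apply the construction of Stockmeyer and Meyer (1973):
$$R_{j+1}(c,c')\equiv\exists e\,\forall f,f'\,\big[(f,f')\in\{(c,e),(e,c')\}\rightarrow R_j(f,f')\big].$$
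The resulting prenex formula contains the one-step predicate $R_0(f,f')$ once. This predicate needs only the oracle bit named by the query tape of $f$, and that tape occupies a fixed set $I$ of variables.

(b) Take a one-tape probabilistic machine $\mathcal M$ whose computations on $x$ fit in a $T\times T$ table, with constantly many bits per entry. Let it idle after halting, and record one coin toss in each row, in the entry under the head. Valid tables are in bijection with coin sequences, and validity is a condition on the border and on the $2\times3$ windows.

Draw a uniformly random table. If it is valid, return its answer; otherwise return a fair coin. This test accepts with probability
$$\tfrac12+\mathbb P(\text{valid})\cdot\big(\mathbb P(\mathcal M\text{ accepts }x)-\tfrac12\big).\tag{1}$$
For exponential $T$, the test runs in polynomial space if the table and the coin are read from the oracle. Now apply (a). ■

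## 4. Inferential Complexity of Argument Passing

A *pattern* is an expression $X_1\cdots X_k\to X_{i_1}\cdots X_{i_m}$ whose two sides differ, where $k\ge1$, $m\ge0$ and $1\le i_j\le k$. It acts by substitution on words of length $k$ over any alphabet. We consider three kinds of *rule*:

- a *front pattern* rewrites the first $k$ letters of a word;
- a *floating pattern* rewrites any $k$ consecutive letters;
- *rotation* moves the first letter to the end.

One application of a rule is a *move*. Rotation and the front patterns $X\to\varepsilon$, $X\to XX$ and $XY\to YX$ are essentially Quine's operations.

Fix a finite set $\Gamma$ of rules. A *$\Gamma$-network* is a plain RBN in which the argument list of every atom is either the list of the head or is obtained from it by one move. We freely use sequences of moves in an atom, since each move can be delegated to an auxiliary relation that copies its parent. Write $w\Rightarrow w'$ if some sequence of moves, possibly empty, turns $w$ into $w'$.

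**Definition 2** *The set $\Gamma$ has **tape type** if it contains a floating pattern, or contains rotation and a front pattern. It has **stack type** if it contains only front patterns and there are words $s,u_0,u_1$ with*
$$s\Rightarrow su_0,\qquad s\Rightarrow su_1,\qquad |u_0|=|u_1|,\qquad u_0\ne u_1.\tag{2}$$
*Otherwise it has **flat type**.*

The words in (2) can be taken to be binary. Choose a position where $u_0$ and $u_1$ differ, rename the letter of $u_1$ at that position to $1$, and rename all other letters to $0$. For front patterns, $w\Rightarrow w'$ implies $wx\Rightarrow w'x$ by the same moves. Hence (2) lets $s$ derive all $2^j$ words $su_{b_j}\cdots u_{b_1}$, for every $j$.

For example, the front patterns $XY\to YX$ and $XY\to YXY$ together have stack type, because $01\Rightarrow10\Rightarrow010$ and $01\Rightarrow101\Rightarrow011$. Quine's three front patterns together have flat type. From a word $a$ they derive only words $x^jyz$, where $x$ is a letter, $y$ is a letter or empty, and $z$ is a suffix of $a$.

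**Theorem 3** *The type of $\Gamma$ is computable. For $\Gamma$-networks, the two problems are complete for the following classes, with hardness on a domain of two elements.*

| Type of $\Gamma$ | Inference | Approximate inference |
|---|---|---|
| flat | PP | prBPP |
| stack | PSPACE | PSPACE |
| tape | PEXP | prALMOST-PSPACE |

Sections 4.1–4.3 prove the theorem. We first record two general upper bounds.

**Lemma 4** *(a) On any class of plain RBNs in which queries have polynomially many ancestors, inference is in PP and approximate inference is in prBPP. (b) On all RBNs with no combination function other than $\mathsf{max}$, inference is in PEXP and approximate inference is in prALMOST-PSPACE.*

**Proof** Take a set of $M$ ground atoms that contains $q$ and is closed under parents. In (a), a search from $q$ finds such a set of polynomial size. In (b), take all ground atoms, so that $M\le2^{\mathrm{poly}(n)}$.

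Let $\Delta$ be the product of the denominators of all occurrences of constants in the network. By induction on formulas, every conditional probability is an integer multiple of $1/\Delta$. Call this integer the *factor* of the atom. Then
$$W=\Delta^M\,\mathbb P(q=1)\tag{3}$$
is the sum, over assignments with $q=1$, of the product of the $M$ factors.

Guess such an assignment and, for each atom, an integer in $\{1,\dots,\Delta\}$. Accept if no integer exceeds the corresponding factor. There are $W$ accepting paths, so comparing $W$ with $\theta\Delta^M$ is in PP in case (a) and in PEXP in case (b).

For approximation, give each atom an independent uniform $b$-bit fraction, where $b=\lceil\log_2M\rceil+7$. Make the atom true if its fraction is below the value of its formula. This changes $\mathbb P(q=1)$ by at most $M2^{-b}<0.01$.

In (a), we can sample all atoms in polynomial time. In (b), we read each fraction from oracle positions that name its atom, and evaluate $q$ recursively, recomputing a parent whenever it is needed. The recursion has depth at most $n$, and each formula is evaluated in polynomial space. In both cases a constant number of repetitions brings the error below $1/3$. ■

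### 4.1 RBNs with rules of flat type

Condition (2) is the only way for front patterns to generate more than polynomially many lists. We show this by adapting the usual growth argument for regular languages (Szilard et al., 1992).

**Lemma 5** *Let $\Gamma$ contain only front patterns. If $\Gamma$ has flat type, then a word of length at most $n$ derives only polynomially many words of length at most $n$. Moreover, it is decidable whether $\Gamma$ has flat type.*

**Proof** Let $K\ge1$ bound the lengths of both sides of every pattern, and call a word *short* if its length is at most $2K$. For a finite alphabet $\Sigma$, let $G_\Sigma$ be the graph on short words that has an edge from $s$ to $s'$, labelled by the letter $c$, whenever $s\Rightarrow s'c$. Call $G_\Sigma$ *forked* if two closed walks from the same vertex have equal length and different labels. A closed walk from $s$ labelled $c_1\cdots c_j$ gives $s\Rightarrow sc_j\cdots c_1$. So a forked graph yields (2).

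*Words derived from a short word.* We claim that every $w$ derived from a short $s$ has the form $s'c_j\cdots c_1$, where $s'$ is short and $c_1\cdots c_j$ labels a walk from $s$. This is clear if $w$ is short.

Otherwise, take a derivation $s=w_0,\dots,w_T=w$, and let $t$ be least such that $w_t,\dots,w_T$ are all longer than $K$. The word $w_t$ is short, since either $t=0$ or $|w_{t-1}|\le K$. No later move touches its last letter $c_1$. Thus $w_t=s_1c_1$ and $w=w'c_1$ with $s_1\Rightarrow w'$. The claim follows by induction on $|w|$.

Suppose that $G_\Sigma$ is not forked. Within a strongly connected component, two walks with the same endpoints and length have the same label, since we can close both by the same return path. The label of an arbitrary walk is therefore determined by the edges it takes between components and the number of steps it spends in each component. As the graph is fixed, there are polynomially many labels of length at most $n$. Hence a short word over $\Sigma$ derives polynomially many words of length at most $n$.

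*Words derived from an arbitrary word.* In a nonempty derivation from $a$, let $z$ be the longest suffix of $a$ that is never touched. Just after the move that first touches the letter preceding $z$, the word is $sz$ with $|s|\le K$. The final word is then $xz$ with $s\Rightarrow x$. If $|a|\le n$, there are at most $(n+1)^{K+1}$ choices for $(s,z)$.

If $\Gamma$ has flat type, no $G_\Sigma$ is forked. Each $s$ above uses at most $K$ letters, so up to renaming it lies over one fixed alphabet. The polynomial bound follows.

*Decidability.* If $G_{\{0,1\}}$ is not forked, the same count applies to all binary words, which rules out (2). So $\Gamma$ has stack type exactly when $G_{\{0,1\}}$ is forked. This graph is computable because reachability under prefix rewriting is decidable (Büchi, 1964). Whether it is forked is a reachability question in its product with itself. ■

The other conditions in Definition 2 are syntactic, so the type of any $\Gamma$ is computable.

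**Theorem 6** *If $\Gamma$ has flat type, inference is PP-complete and approximate inference is prBPP-complete.*

**Proof** Membership: Either $\Gamma$ consists of rotation alone, and at most $n$ lists are reachable from the query, or Lemma 5 applies. Now use Lemma 4(a).

Hardness: Relations of arity zero encode any Boolean circuit with fair random inputs. Comparing its acceptance probability with $1/2$ is PP-hard, and distinguishing probability at least $2/3$ from at most $1/3$ is prBPP-hard. ■

### 4.2 RBNs with rules of stack type

Under (2) a query can have exponentially many ancestors. They are, however, arranged along a tree, like the configurations of a pushdown automaton (Muller and Schupp, 1985). For hardness we repeatedly combine two independent samples of a distribution. Arora et al. (1994) showed that such processes capture PSPACE, and we include a direct argument for the form we need.

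**Theorem 7** *If $\Gamma$ has stack type, inference and approximate inference are PSPACE-complete.*

**Proof** Approximate inference reduces to inference with $\theta=1/2$. It suffices to prove membership for inference and hardness for approximate inference.

Membership: Let $\Sigma$ be the set of constants in the query, and let $K$ be as in Lemma 5. We compute the integer $W$ in (3), using all ground atoms over $\Sigma$.

Arrange the words of length at most $n$ in a tree rooted at the empty word, where the children of $x$ are the words $cx$ with $c\in\Sigma$. Let the bag $B_x$ contain all ground atoms $r(sx)$ with $|s|\le2K$. Bags have polynomial size, and the bags containing any one atom form a path.

Given $r(w)$, obtain $x$ by deleting the first $\min(K,|w|)$ letters of $w$. A move applied to $w$ leaves $x$ intact, with at most $2K$ letters before it. So $B_x$ contains $r(w)$ and all its parents, and we assign the factor of $r(w)$ to $x$. We set the factor of $q$ to zero when $q=0$.

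For an assignment $\beta$ to $B_x$, let $\psi_x(\beta)$ be the product of the factors assigned to $x$. The junction tree recursion (Koller and Friedman, 2009) gives
$$m_x(\beta)=\psi_x(\beta)\prod_{cx\text{ child of }x}\ \sum_{\beta'}m_{cx}(\beta'),\qquad W=\sum_\beta m_\varepsilon(\beta),$$
where $\beta'$ ranges over the assignments to $B_{cx}$ that agree with $\beta$.

Expand the sums and products into balanced binary trees. The result is an arithmetic circuit of exponential size and polynomial depth, whose wiring and inputs are computable in polynomial space. Repeated squaring gives such a circuit for $\Delta^M$ too.

Since $W\le(2\Delta)^M$, we can compare $W$ with $\theta\Delta^M$ using arithmetic modulo $2^L$, for some $L=2^{\mathrm{poly}(n)}$. Addition, multiplication and comparison of $L$-bit integers have uniform Boolean circuits of depth polynomial in $\log L$. Substituting them gives a Boolean circuit of polynomial depth with wiring computable in polynomial space. Depth-first evaluation takes polynomial space (Borodin, 1977).

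Hardness: Fix binary words as in (2), and move sequences $g_0,g_1$ with $g_b(sx)=su_bx$. Build layers $0,\dots,H$ of relations, where layer $j$ has arity $|s|+(H-j)|u_0|$. Layer $0$ consists of fair coins and Boolean functions of those coins at the same tuple. Each relation in layer $j>0$ is a Boolean function of the relations of layer $j-1$ at $g_0\mathbf X$ and $g_1\mathbf X$. The query is at the tuple $s$ in layer $H$.

The tuples $su_{b_{H-j}}\cdots u_{b_1}$ reached in layer $j$ are pairwise distinct. They therefore form a complete binary tree with independent leaves. Consequently, the vector of values at a tuple of layer $j$ is a function, of our choice, of two independent vectors $Z,Z'$ with the distribution of layer $j-1$.

Consider a quantified Boolean formula with $\ell$ variables. For $y\in\{0,1\}^i$, let $v(y)$ be its truth value once the first $i$ variables are fixed to $y$. Our vectors encode either a pair $(y,v)$ or a failure symbol $\bot$. Call a distribution *$i$-good* if it gives $\bot$ probability at most $1/4$ and, conditional on not failing, yields $(y,v(y))$ with $y$ uniform in $\{0,1\}^i$. Layer $0$ produces an $\ell$-good distribution by drawing $y$ and evaluating the matrix.

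Suppose that a layer is $i$-good, with $i\ge1$. The next layer tests whether $Z=(y0,v)$ and $Z'=(y1,v')$ for a common $y$. If so, it returns $(y,v\vee v')$ or $(y,v\wedge v')$, according to the $i$th quantifier. Otherwise it fails. It succeeds with probability at least $(3/4)^2\,2^{-i-1}\ge2^{-i-2}$, and on success $y$ is uniform.

Now add $i+3$ layers that each return $Z$ if $Z\ne\bot$, and $Z'$ otherwise. They preserve the distribution conditional on success, and reduce the probability of failure to at most
$$(1-2^{-i-2})^{2^{i+3}}\le e^{-2}<1/4.$$
The result is $(i-1)$-good.

After $H=O(\ell^2)$ layers we have a $0$-good distribution. Let the query say that the final vector is not $\bot$ and carries the value $1$. Its probability is at least $3/4$ if the formula is true, and zero otherwise. ■

### 4.3 RBNs with rules of tape type

We now show that every floating pattern is as powerful as unrestricted argument passing with maximization. The obstacle is that a plain RBN cannot inspect its arguments, since it has neither constants nor equality. It can record a bit by applying the pattern in one of two places, but it cannot directly read that bit back.

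We get around this with a random landmark. When exactly one prescribed tuple is marked, a formula can learn about its arguments by testing which moves keep the mark reachable.

**Lemma 8** *Let $\pi$ be any floating pattern. From an oracle formula $\Phi$ one can compute, in polynomial time, a $\{\pi\}$-network and a query $q$ over $\{0,1\}$ such that*
$$\mathbb P(q=1)-\tfrac12=\lambda\,\big(p(\Phi)-\tfrac12\big)\quad\text{for some }\lambda\in[1-e^{-4},1].$$

**Proof** Let the two sides of $\pi$ have lengths $k$ and $m$.

*Cells.* We divide argument lists into consecutive blocks called cells. The move $\alpha_0$ applies $\pi$ at the left end of a cell, and $\alpha_1$ applies it at the right end. For $a+b\le2$, define binary words $c_{ab}$ as follows.

- If $m\ne k$, put $c_{ab}=0^{2k+a(m-k)}\,1^{2k+b(m-k)}$.
- If $m=k$, choose $w\in\{0,1\}^k$ with $\pi(w)\ne w$, and put $c_{ab}=\pi^a(w)\,\pi^b(w)$. Such a $w$ exists because the two sides of $\pi$ differ.

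In both cases, for $a+b\le1$, the move $\alpha_0$ increases $a$ by one and $\alpha_1$ increases $b$ by one. The length of $c_{ab}$ depends only on its *stage* $a+b$. Moreover,
$$c_{10}\ne c_{01},\qquad c_{20}\ne c_{11},\qquad c_{02}\ne c_{11}.\tag{4}$$
We say that $c_{00}$ is *blank*, $c_{10}$ *holds* $0$, $c_{01}$ *holds* $1$, and $c_{11}$ is *erased*. Thus $\alpha_b$ writes $b$ in a blank cell, and $\alpha_{1-b}$ then erases it.

Use one cell for each of the $\ell$ variables of $\Phi$. Every relation has a *profile* $\sigma\in\{0,1,2\}^\ell$, which lists the stages of its cells. The profile determines the arity and the cell boundaries. Hence applying $\alpha_b$ to cell $i$, when $\sigma_i<2$, is a move at a fixed position. We denote it by $\alpha_{i,b}$; it leads to profile $\sigma+e_i$, where $e_i$ is the $i$th unit vector. We consider only tuples whose cells are words $c_{ab}$ of the appropriate stages, since no others are reached from the blank tuple.

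*Random relations.* There are two roots. The root $\mathrm{mark}$ has profile $(2,\dots,2)$ and formula $4^{-\ell}$. The root $\mathrm{coin}$ has formula $1/2$, with stage $1$ in the cells of $I$ and stage $2$ elsewhere.

Let $A(y_I)$ be the value of $\mathrm{coin}$ at the tuple that holds $y_i$ in each cell $i\in I$ and is erased elsewhere. By (4) these tuples are distinct. So $A$ is a uniformly random function, independent of the marks.

Let $E$ be the event that the fully erased tuple is marked and no other tuple is. There are at most $3^\ell$ tuples of that profile, so
$$\mathbb P(E)\ge4^{-\ell}\big(1-3^\ell4^{-\ell}\big)\ge4^{-\ell-1}.\tag{5}$$

*Finding the mark.* Put $\mathrm{see}_{(2,\dots,2)}(\mathbf X):=\mathrm{mark}(\mathbf X)$. For another profile $\sigma$, let $i$ be the first cell with $\sigma_i<2$, and put
$$\mathrm{see}_\sigma(\mathbf X):=\mathrm{see}_{\sigma+e_i}(\alpha_{i,0}\mathbf X)\vee\mathrm{see}_{\sigma+e_i}(\alpha_{i,1}\mathbf X).$$
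This says that some way of bringing every cell to stage $2$ reaches a mark. Each $\mathrm{see}_\sigma$ needs at most $2\ell+1$ relations, and we introduce only the polynomially many required below.

Call a tuple *clean* if all its cells of stage $2$ are erased. Any cell of lower stage can still be erased. So, on $E$, the relation $\mathrm{see}_\sigma$ holds exactly at the clean tuples.

The network can also test whether $E$ occurred. With profile $\mathbf 0$, put
$$\mathrm{ok}(\mathbf X):=\mathrm{see}_{\mathbf 0}(\mathbf X)\wedge\bigwedge_{i=1}^\ell\ \bigwedge_{b\in\{0,1\}}\neg\,\mathrm{see}_{2e_i}(\alpha_{i,b}\alpha_{i,b}\mathbf X).$$
At the blank tuple, this says that some tuple is marked and that no marked tuple has a cell equal to $c_{20}$ or $c_{02}$. By (4), this is exactly $E$.

*Reading and erasing.* For $\sigma_i=1$, put
$$\mathrm{bit}_{\sigma,i}(\mathbf X):=\mathrm{see}_{\sigma+e_i}(\alpha_{i,0}\mathbf X).$$
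The move turns a cell holding $1$ into $c_{11}$, and a cell holding $0$ into $c_{20}$. So on $E$, at a clean tuple, $\mathrm{bit}_{\sigma,i}$ equals the bit held in cell $i$.

Starting from the profile $\mathbf 1=(1,\dots,1)$, process the cells $i\notin I$ in order by
$$\mathrm{ask}_\sigma(\mathbf X):=\text{if }\mathrm{bit}_{\sigma,i}(\mathbf X)\text{ then }\mathrm{ask}_{\sigma+e_i}(\alpha_{i,0}\mathbf X)\text{ else }\mathrm{ask}_{\sigma+e_i}(\alpha_{i,1}\mathbf X).$$
When no such cell remains, put $\mathrm{ask}_\sigma(\mathbf X):=\mathrm{coin}(\mathbf X)$. On $E$, the selected branch erases cell $i$ and keeps the tuple clean. Hence $\mathrm{ask}_{\mathbf 1}$ equals $A(y_I)$ at the tuple holding $y$.

*Evaluating the formula.* Let $\mathrm{val}_i$ have stage $1$ in the first $i$ cells and stage $0$ in the others. Put
$$\mathrm{val}_\ell(\mathbf X):=\varphi\big(\mathrm{bit}_{\mathbf 1,1}(\mathbf X),\dots,\mathrm{bit}_{\mathbf 1,\ell}(\mathbf X),\mathrm{ask}_{\mathbf 1}(\mathbf X)\big),$$
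$$\mathrm{val}_{i-1}(\mathbf X):=\mathrm{val}_i(\alpha_{i,0}\mathbf X)\circ_i\mathrm{val}_i(\alpha_{i,1}\mathbf X),$$
where $\circ_i$ is $\vee$ if $Q_i=\exists$ and $\wedge$ otherwise. On $E$, the value of $\mathrm{val}_0$ at the blank tuple is the truth value of $\Phi$ under $A$.

*Amplification.* The event $E$ is rare, so we make many independent attempts. Append $h=2\ell+4$ extra cells of stage $1$ to every relation defined so far, and pass them along unchanged. Their $2^h$ possible contents index disjoint, and hence independent, copies of the construction.

For $0\le j\le h$, introduce relations $\mathrm{ok}^j$ and $\mathrm{val}^j$. Their first $j$ extra cells have stage $1$, and all their other cells have stage $0$. Take $\mathrm{ok}^h=\mathrm{ok}$ and $\mathrm{val}^h=\mathrm{val}_0$. Writing $\mathbf X_b=\alpha_{\ell+j,b}\mathbf X$, put
$$\mathrm{ok}^{j-1}(\mathbf X):=\mathrm{ok}^j(\mathbf X_0)\vee\mathrm{ok}^j(\mathbf X_1),$$
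$$\mathrm{val}^{j-1}(\mathbf X):=\text{if }\mathrm{ok}^j(\mathbf X_0)\text{ then }\mathrm{val}^j(\mathbf X_0)\text{ else }\mathrm{val}^j(\mathbf X_1).$$

At the blank tuple, $\mathrm{ok}^0$ says that $E$ occurs in some copy. By (5), this has probability
$$\lambda\ge1-(1-4^{-\ell-1})^{2^h}\ge1-e^{-4}.$$
In that case $\mathrm{val}^0$ is the value computed by the first such copy. The choice of copy depends only on the marks, so its function $A$ is still uniform. Thus $\mathbb P(\mathrm{val}^0=1\mid\mathrm{ok}^0=1)=p(\Phi)$.

Finally, add a relation with formula $\mathrm{ok}^0(\mathbf X)\cdot\mathrm{val}^0(\mathbf X)+(1-\mathrm{ok}^0(\mathbf X))\cdot\frac12$, and query it at the blank tuple. ■

**Theorem 9** *If $\Gamma$ has tape type, inference is PEXP-complete and approximate inference is prALMOST-PSPACE-complete.*

**Proof** Membership: This is Lemma 4(b).

Hardness: Rotation lets a front pattern $\pi$ float. To rewrite $y$ in $xyz$, rotate to $yzx$, apply $\pi$, and rotate $\pi(y)zx$ to $x\pi(y)z$. This takes linearly many moves, so Lemma 8 applies to every $\Gamma$ of tape type.

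That lemma preserves the sign of $p(\Phi)-1/2$, and Lemma 1(b) gives PEXP-hardness. For a problem in prALMOST-PSPACE, reduce the error to $1/10$ and apply Lemmas 1(a) and 8. The query probability then lies on the correct side of $1/2$, at distance at least $0.4(1-e^{-4})>1/6$. ■

This completes the proof of Theorem 3. Since Lemma 4(b) allows maximization, we also obtain:

**Corollary 10** *Fix any floating pattern $\pi$. Inference in RBNs with $\mathsf{max}$, at arbitrary arity and nesting, reduces to inference in $\{\pi\}$-networks on a domain of two elements. The same holds for approximate inference.*

### 4.4 RBNs with slowly growing arity

The reductions above use long argument lists. We now allow arbitrary argument passing and ask how long the lists can be before inference leaves PP. The answer needs no complexity assumption.

**Theorem 11** *Let $\kappa(n)$ be a nondecreasing function computable in time polynomial in $n$. Consider inference in plain RBNs, where instances of size $n$ have arity at most $\kappa(n)$.*

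*(a) If $\kappa(n)=O(\log n/\log\log n)$, the problem is PP-complete.*

*(b) If $\kappa(n)=\omega(\log n/\log\log n)$, the problem is not in PP.*

**Proof** (a) The query contains at most $\kappa$ constants, so it has at most $n\kappa^\kappa=n^{O(1)}$ ancestors. Apply Lemma 4(a). Hardness holds at arity zero.

(b) Put $d=\lfloor\min(\kappa(n),n)/6\rfloor$ and $T=d^d$. Then $T$ eventually exceeds every polynomial in $n$.

We first diagonalize against PP in the usual way. On an input of length $n$ that is a padded description of a probabilistic machine, simulate that machine on the same input and return the opposite answer. Abandon the simulation after $T^{1/4}$ steps of the simulator, and reject. Every language in PP has a polynomial-time machine that never accepts with probability exactly $1/2$. With enough padding, the simulation of that machine finishes on every path. Hence the language $L$ of our machine is not in PP. A one-tape version $\mathcal M$ of our machine has only quadratic overhead, so for large $n$ its computations fit in a $T\times T$ table.

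We reduce $L$ to inference by implementing the test in Lemma 1(b). Take the domain $\mathcal D=\{1,\dots,d\}$, and index rows and columns by $\mathcal D^d$ in lexicographic order. A constant number of roots of arity $2d$, each with formula $1/2$, describe a uniformly random table.

Add unary roots $u_1,\dots,u_d$ with formula $1/2$, and let $U$ be the event that $u_j(i)$ holds exactly when $i=j$. This event has positive probability and is independent of the table. On $U$, Boolean formulas of polynomial size in the $u_j$ express that a $d$-tuple is a prescribed index, or that it is the successor of another $d$-tuple.

We can therefore write a first-order sentence saying that $U$ holds and the table is valid for the given input. Another sentence says, in that event, that the table accepts. These sentences have polynomial size, use constants from $\mathcal D$, and do not use equality. They need at most $5d$ variables, for the two rows and three columns of a window.

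Replace each constant $i$ by a variable $Z_i$, and give each subformula $\psi(\mathbf Y)$ a relation $r_\psi(\mathbf Z,\mathbf Y)$, where $\mathbf Z=(Z_1,\dots,Z_d)$. Atoms and connectives translate directly. Quantifiers translate by
$$r_{\forall X\psi}(\mathbf Z,\mathbf Y):=\bigwedge_{i=1}^d r_\psi(\mathbf Z,\mathbf Y,Z_i)$$
and its dual. At $\mathbf Z=(1,\dots,d)$, every relation has the truth value of its subformula.

At this tuple, let the query return the answer of the table if $U$ holds and the table is valid, and a fair coin otherwise. Its probability is (1), with $\mathbb P(\text{valid})$ multiplied by $\mathbb P(U)$. It exceeds $1/2$ exactly when the input is in $L$.

All arities are at most $6d\le\kappa(n)$. Pad the instance to size at least $n$; since $\kappa$ is nondecreasing, the instance respects the arity bound. The finitely many short inputs are handled by a table. As PP is closed under reductions, the problem is not in PP. ■

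## 5. Conclusion

We have classified exact and approximate inference in RBNs without combination functions according to the rules for passing arguments. Argument passing alone produces the three levels PP, PSPACE and PEXP. Any one floating pattern reaches the top level, where maximization adds nothing. The equivalence with propositional networks does hold for rules of flat type. For arbitrary argument passing, it holds up to arity $O(\log n/\log\log n)$ and fails at faster growth.

Two questions remain open. The first concerns patterns anchored at both ends of the list. These can turn the list into a queue or a pair of stacks, and the tree decomposition of Theorem 7 no longer applies. The second is whether approximate inference in plain RBNs can be done in deterministic polynomial space. By Theorem 9, an algorithm even for networks that only exchange adjacent arguments would show that ALMOST-PSPACE equals PSPACE.
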